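\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Exact Nash Equilibria under Addictive External Habit Formation:\\ A Sharp Correlation Threshold for the Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact open-loop Nash equilibria of the $n$-player consumption game of Bo, Wang and Yu with linear (addictive) external habit. The agents are identical and have power utility with exponent $p\in(0,1)$ on a horizon $T$. Each trades her own stock, with Sharpe ratio $\lambda>0$, and the stocks have pairwise correlation $\rho\in[0,1)$. For every $n\ge2$, there is no equilibrium if $\rho=0$ and a continuum of equilibria if $\rho>0$. We then take positive correlations $\rho_n\to0$ with $\rho_n^2\log n\to c\in[0,\infty]$, and determine all limits of equilibria in which the agents follow a common plan, each as a functional of her own stock. The mean field equilibrium is such a limit if and only if $c\ge(\frac32+\sqrt2)\lambda^2T/(1-p)^2$. Below this threshold, consumption in excess of the habit vanishes on an explicit initial time interval along every sequence of equilibria. At and above it there is a continuum of limits, and some are strictly better for all agents than the mean field equilibrium.

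\vspace{0.3cm}
\noindent\textbf{Mathematics Subject Classification (2020)}: 49N80, 91A15, 91A16, 91B42, 91G10

\vspace{0.1cm}
\noindent\textbf{Keywords:} Addictive habit formation, asset specialization, exact Nash equilibrium, vanishing common noise, superhedging
\end{abstract}

\section{Introduction}

Habit formation preferences evaluate consumption against a standard of living built from past consumption (see \cite{Con90}). When the standard comes from the whole population, as in \cite{Abel90} and \cite{CC99}, consumption becomes a game. \cite{BWY24} formulate this game for agents who each trade one of $n$ independent stocks. In their linear specification the habit is \emph{addictive}: almost surely, consumption must stay above a fixed fraction of the average habit. They compute the mean field equilibrium (MFE) and use it to propose approximate equilibria for large $n$.

We ask whether this MFE is the limit of \emph{exact} equilibria of finite populations. There is a specific reason for doubt. In the mean field game the habit is deterministic, so its cost can be set aside in the bond. Among $n$ agents it is a liability driven by stocks that one cannot trade, and it must be met in every scenario. The law of large numbers says nothing about the worst scenario. The answer turns out to depend on a correlation $\rho$ between the stocks that is too small to be seen in the mean field game. We work with identical agents, power utility with exponent $p\in(0,1)$, Sharpe ratio $\lambda>0$ and open-loop strategies, and obtain two results.

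(i) For every $n\geq2$ and $\rho\in[0,1)$, a Nash equilibrium exists if and only if $\rho>0$, and then there is a continuum of them (Theorem \ref{thm:exist}).

(ii) Suppose that $0<\rho_n\to0$ and $\rho_n^2\log n\to c\in[0,\infty]$, and put
\[
t_*=\Big(T-(6-4\sqrt2)\frac{(1-p)^2}{\lambda^2}\,c\Big)^+ .
\]
Along every sequence of equilibria, consumption in excess of the habit tends to zero in measure before $t_*$. A mean field plan, depending on the agent's own stock, is a limit of equilibria if and only if it is affordable, has no excess consumption before $t_*$, and has a nonincreasing ratio of marginal utility to state price density (Theorem \ref{thm:main}). In particular, the MFE is a limit exactly when $c\ge(\frac32+\sqrt2)\lambda^2T/(1-p)^2$. It is then neither the only limit nor the best one (Corollary \ref{cor:mfe}).

The closest work besides \cite{BWY24} is \cite{LZ24}, who treat non-addictive habits and obtain approximate equilibria. Exact equilibria under asset specialization are found in \cite{LZ19} and \cite{LS20}, whose benchmarks impose no floor on wealth or consumption. \cite{BG23} allow power utility of an additive comparison of terminal wealth, in a common market where the benchmark can be hedged. Nonexistence in a portfolio game, of a different origin, appears in \cite{FR11}. For a wide class of games without coupled constraints, limits of open-loop equilibria are weak mean field equilibria; see \cite{Lac16} and \cite{Fis17}. Other limits arise from punishment strategies in the ergodic closed-loop games of \cite{CR20}, and \cite{NST20} exhibit mean field equilibria of a stopping game that are not limits of exact equilibria. Vanishing common noise serves as a selection device in \cite{DF20}. Here it makes the finite games solvable, and its rate of decay determines the set of limits.

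Several of our tools are classical. Passing from consumption to surplus consumption at modified prices follows \cite{SS02}. Nonincreasing multipliers for wealth constraints go back to \cite{HP93} and \cite{EJ98}. We verify optimality with supermartingale deflators, as in \cite{KS99}. That an unhedgeable endowment can constrain an investor through events of arbitrarily small probability is familiar from \cite{CSW01}.

Section \ref{sec:model} describes the game. Section \ref{sec:nash} treats a fixed number of players, and Section \ref{sec:limit} identifies the mean field limits. Financial implications are drawn in Section \ref{sec:fin}, and Section \ref{sec:con} lists what remains open.

\section{The Market Model}\label{sec:model}

Let $n\ge2$ and $\rho\in[0,1)$. On a filtered probability space $(\Omega,\F,\mathbb F,\Px)$ with the usual conditions and horizon $T$, let $(W^1,\dots,W^n)$ be an $\mathbb F$-Brownian motion with standard components and $d\langle W^i,W^j\rangle_t=\rho\,dt$ for $i\ne j$. The filtration may be larger than the natural one, so a common noise may be observed. Agent $i$ trades a bond with zero interest and the stock $dS^i_t=S^i_t(\mu\,dt+\sigma\,dW^i_t)$. Her utility is $U(x)=x^p/p$. All agents have initial wealth $x_0$, initial habit $z_0$, habit intensity $\delta$ and habit persistence $\alpha$. Throughout we assume:
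\begin{itemize}
\item[] $\bm{(A_h)}$: $\mu,\sigma,\delta,z_0>0$, $\alpha\in(0,1]$, $p\in(0,1)$ and $x_0>\alpha z_0T$.
\end{itemize}
We write
\[
\lambda=\frac\mu\sigma,\quad \beta=\frac1{1-p},\quad\gamma=\beta\lambda,\quad \hat W^i_t=W^i_t+\lambda t,\quad W^i_{s,t}=W^i_t-W^i_s,\quad \xi^i_t=e^{-\lambda W^i_t-\lambda^2t/2}.
\]
The measure $\Q^i$ has density $\xi^i_T$ and expectation $\E^i$. A bar denotes the average over the $n$ agents.

A strategy of agent $i$ is an $\mathbb F$-progressive pair $(\theta^i,C^i)$ with $\int_0^T(|\theta^i_t|^2+|C^i_t|)dt<\infty$ a.s. Here $\theta^i/\sigma$ is the amount held in $S^i$ and $C^i$ is the consumption rate. Wealth and average habit satisfy
\[
dX^i_t=\theta^i_t\,d\hat W^i_t-C^i_t\,dt,\quad X^i_0=x_0,\qquad d\bar Z_t=\delta(\bar C_t-\bar Z_t)\,dt,\quad\bar Z_0=z_0 .
\]
The \emph{surplus} of agent $i$ is $q^i=C^i-\alpha\bar Z$. Her strategy is \emph{admissible}, given those of the others, if $q^i\ge0$ and $X^i>0$ on $[0,T]$. Her payoff is then
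\[
J_i=\E\Big[\int_0^TU(q^i_t)\,dt+U(X^i_T)\Big].
\]

\begin{definition}[Nash equilibrium]
A profile $\bm u=(\theta^i,C^i)_{i\le n}$ is a Nash equilibrium if all its strategies are admissible and no agent $i$ can increase $J_i$ by another admissible strategy, the processes $(\theta^j,C^j)_{j\ne i}$ being held fixed.
\end{definition}

For $\rho=0$ this is the linear habit game of \cite{BWY24} with identical agents, written in amounts instead of proportions of wealth.

We use the surplus as the control. Since $d\bar Z=\delta(\bar q-(1-\alpha)\bar Z)dt$, the processes $(q^j)$ determine $(C^j)$. Define the decreasing functions
\[
k(t)=\alpha\delta\int_0^{T-t}e^{-\delta(1-\alpha)u}du,\qquad \kappa(t)=\alpha\delta\int_0^{T-t}e^{-\delta(1-\alpha/n)u}du,\qquad m(t)=1+\frac{\kappa(t)}n,
\]
and $K(t)=\int_t^Tk(u)du$. Note that $0\le\kappa\le k\le\alpha\delta T$. Differentiation gives
\begin{equation}\label{eq:kZ}
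d(k\bar Z/\delta)=(k\bar q-\alpha\bar Z)\,dt .
\end{equation}
Hence the \emph{net worth} $N^i=X^i-k\bar Z/\delta$ satisfies
\[
dN^i_t=\theta^i_t\,d\hat W^i_t-(q^i_t+k(t)\bar q_t)\,dt,\qquad N^i_0=y:=x_0-k(0)z_0/\delta>0,\qquad N^i_T=X^i_T .
\]
The liability that agent $i$ takes as given is
\begin{equation}\label{eq:ell}
\ell^i:=k\bar q-(m-1)q^i\ \ge\ \frac kn\sum_{j\ne i}q^j ,
\end{equation}
where the inequality holds whenever $q^i\ge0$.

\begin{lemma}\label{lem:dev}
Fix a profile with $q^j\ge0$ for all $j$. The deviations of agent $i$ are parametrized by her new portfolio $\tilde\theta$ and new surplus $\tilde q$. For $\tilde q\ge0$, put
\[
\tilde N_t=y+\int_0^t\tilde\theta_u\,d\hat W^i_u-\int_0^t(m\tilde q+\ell^i)_u\,du ,
\]
which equals $N^i_t$ if she does not deviate. Her terminal wealth is $\tilde N_T$, and the deviation is admissible if and only if $\tilde N>0$ on $[0,T]$. In that case:
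\begin{itemize}
\item[\bf(i)] $\tilde N+\int_0^\cdot(m\tilde q+\ell^i)du$ is a supermartingale under every $\Q\sim\Px$ for which $\hat W^i$ is a Brownian motion.
\item[\bf(ii)] For $r\in(0,1)$, $\E[\int_0^T\tilde q_t^{\,r}dt+\tilde N_T^r]$ is bounded by a constant depending only on $(r,y,\lambda,T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tilde X$ and $\tilde Z$ be her wealth and the average habit after the deviation. Then
\[
d\tilde Z=\delta\Big(\frac1n\sum_{j\ne i}C^j+\frac{\tilde q}n-\Big(1-\frac\alpha n\Big)\tilde Z\Big)dt .
\]
Thus $\tilde q$ determines $\tilde Z>0$ and $\tilde C=\tilde q+\alpha\tilde Z>0$. As in \eqref{eq:kZ}, the derivative of $\kappa(\tilde Z-\bar Z)/\delta$ is $(m-1)(\tilde q-q^i)-\alpha(\tilde Z-\bar Z)$. It follows that
\[
\tilde X-\tilde N=\big((k-\kappa)\bar Z+\kappa\tilde Z\big)/\delta ,
\]
which is nonnegative and vanishes at $T$. So $\tilde N>0$ implies $\tilde X>0$. Conversely, if $\tilde X>0$, then $\int\tilde\theta\,d\hat W^i\ge-x_0$, which gives (i). Hence $\tilde N_t\ge\E^i[\tilde X_T|\F_t]$, and this martingale never vanishes. Finally, (i) gives $\E[\int_0^T\xi^i_t\tilde q_tdt+\xi^i_T\tilde N_T]\le y$, and H\"older's inequality yields (ii).
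\end{proof}

\section{Nash Equilibrium in $n$-player Games}\label{sec:nash}

\begin{theorem}\label{thm:exist}
Assume $\bm{(A_h)}$ and let $n\ge2$. If $\rho=0$, there is no Nash equilibrium. If $\rho\in(0,1)$, there is a continuum of Nash equilibria.
\end{theorem}

Both parts concern the marginal utility per unit of price,
\[
D^i_t=\frac{U'(q^i_t)}{m(t)\xi^i_t}\quad(t<T),\qquad D^i_T=\frac{U'(X^i_T)}{\xi^i_T},
\]
with the conventions $U'(0)=\infty$ and $0\cdot\infty=0$. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. For $s\in(0,T)$ and $L\in(0,\infty)$, set
\[
\Sigma^i_{s,L}=\int_0^s\one_{\{D^i_t\le L\}}\,dt .
\]

\subsection{Restrictions on equilibrium consumption}

The habit constraint may prevent an agent from consuming earlier, but she can always save and invest the savings. This gives a one-sided Euler inequality.

\begin{lemma}\label{lem:euler}
In a Nash equilibrium, for every process $\psi\ge0$ that is progressive for the filtration of $W^i$,
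\begin{equation}\label{eq:euler}
\E\Big[\Sigma^i_{s,L}\int_{(s,T]}\psi D^i\,d\nu\Big]\le L\,\E\Big[\Sigma^i_{s,L}\int_{(s,T]}\psi\,d\nu\Big].
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$. By monotone convergence we may assume that $\psi$ is bounded. The bounded martingale $\Pi_t=\E[\int_{(s,T]}\psi\,d\nu\,|\F_t]$ has a representation $d\Pi=\eta\,dW$. Fix $L'<\infty$, and put $\phi_t=\one_{\{t\le s,\,D_t\le L,\,\xi_t\le L'\}}$ and $\Phi_t=\int_0^t\phi_udu$. For $\epsilon>0$ define
\[
\tilde q_t=q_t+\epsilon\,\frac{\Phi_s\psi_t\one_{\{t>s\}}-\phi_t\Pi_t}{m(t)\xi_t},\qquad
\Delta_t=\frac{\epsilon\Phi_t}{\xi_t}\Big(\Pi_t-\int_s^{t\vee s}\psi_udu\Big)\ge0,
\]
and $\tilde\theta=\theta+\lambda\Delta+\epsilon\Phi\eta/\xi$. It\^o's formula gives $\tilde N=N+\Delta$, and $\Delta_T=\epsilon\Phi_s\psi_T/\xi_T$.

On $\{\phi=1\}$, the quantity $m\xi q=(m\xi)^{1-\beta}D^{-\beta}$ is bounded below by a positive constant. So $\tilde q\ge(1-C\epsilon)q$ for a constant $C$, and the deviation is admissible for small $\epsilon$. By concavity, the expected utility lost on $[0,s]$ is at most
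\[
\epsilon(1-C\epsilon)^{p-1}L\,\E\int_0^s\phi_t\Pi_t\,dt=\epsilon(1-C\epsilon)^{p-1}L\,\E\Big[\Phi_s\int_{(s,T]}\psi\,d\nu\Big].
\]
The expected utility gained on $(s,T]$, divided by $\epsilon$, increases to $\E[\Phi_s\int_{(s,T]}\psi D\,d\nu]$ as $\epsilon\downarrow0$. In equilibrium the gain cannot exceed the loss. Let $\epsilon\downarrow0$ and then $L'\uparrow\infty$.
\end{proof}

By \eqref{eq:euler}, an agent with a positive surplus early on must consume heavily after a large rise of her stock. The next lemma compares this with what the others can pay. Fix $0<s<s'<s''<T$ and write $\tau=s''-s$. For $b>0$, let $\tilde\Px$ have density $\exp(bW^1_{s,s''}-b^2\tau/2)$. Under $\tilde\Px$, the processes
\[
\tilde W^1_{s,t}=W^1_{s,t}-b(t-s),\qquad \tilde W^l_{s,t}=W^l_{s,t}-\rho b(t-s)\quad(l\ge2)
\]
are Brownian motions on $[s,s'']$ with correlation $\rho$. For $l\ge2$, put
\[
\mathcal E^l=\xi^l_s\exp\Big(-(\rho b+\lambda)\tilde W^l_{s,s''}-\tfrac12(\rho b+\lambda)^2\tau\Big).
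\]

\begin{lemma}\label{lem:tilt}
Consider any sequence of parameters $(n,\rho,b)$ and of Nash equilibria of the corresponding games. If
\begin{equation}\label{eq:tilt}
\frac{n^2e^{-\gamma b(s'-s)}}{\max_{l\ge2}\mathcal E^l}\longrightarrow0\quad\text{in $\tilde\Px$-probability},
\end{equation}
then $\E[\Sigma^1_{s,L}]\to0$ for every $L$.
\end{lemma}

\begin{proof}
Let $I=\int_{s'}^{s''}D^1_tdt$. Apply \eqref{eq:euler} with $\psi$ equal to the density process of $\tilde\Px$ on $[s',s'']$ and zero elsewhere. This gives $\tilde\E[\Sigma^1_{s,L}I]\le LT^2$. Since $\tilde\Px=\Px$ on $\F_s$, for every $R>0$,
\[
\E[\Sigma^1_{s,L}]\le LT^2/R+T\,\tilde\Px(I\le R).
\]
It suffices to show that $I\to\infty$ in $\tilde\Px$-probability. By Jensen's inequality, this follows if
\[
I':=\int_{s'}^{s''}(D^1_t)^{-\beta}dt=\int_{s'}^{s''}q^1_t\,(m(t)\xi^1_t)^\beta dt\longrightarrow0\quad\text{in $\tilde\Px$-probability}.
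\]
Under the measure $\mathcal E^l\cdot\tilde\Px$, the process $\hat W^l$ is a Brownian motion up to $s''$. Lemma \ref{lem:dev}(i) gives $\tilde\E[\mathcal E^l\int_0^{s''}\ell^l_tdt]\le y$. Using \eqref{eq:ell} and summing over $l$, we get
\[
\tilde\E\Big[\max_{l\ge2}\mathcal E^l\int_{s'}^{s''}q^1_t\,dt\Big]\le\frac{n^2y}{k(s'')}.
\]
For $t\in[s',s'']$ we also have $(\xi^1_t)^\beta\le e^{-\gamma b(s'-s)}(\xi^1_s)^\beta\sup_{u\in[s,s'']}e^{-\gamma\tilde W^1_{s,u}}$. Thus $I'$ is at most the ratio in \eqref{eq:tilt} times a tight sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist} for $\rho=0$]
Suppose an equilibrium exists. Keep it fixed and let $b\to\infty$. The $\tilde\Px$-law of $(\mathcal E^l)_{l\ge2}$ does not depend on $b$, so \eqref{eq:tilt} holds. Hence $\Sigma^1_{s,L}=0$ for all $s$ and $L$, that is, $q^1=0$ a.e. The same holds for every agent, so $\ell^1=0$.

Now let agent $1$ use $\tilde\theta=(1-\epsilon)\theta^1$ and $\tilde q=\epsilon y/(Tm)$. Then $\tilde N_t=(1-\epsilon)N^1_t+\epsilon y(1-t/T)>0$. Her payoff is $(1-\epsilon)^pJ_1+C\epsilon^p$ with $C>0$. This exceeds $J_1$ for small $\epsilon$, a contradiction.
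\end{proof}

\subsection{Construction of equilibria under correlated assets}

Let $\rho\in(0,1)$ and $g=\gamma/\rho$. For $s\le t$ and $l\neq j$, define
\begin{gather*}
M^j_{s,t}=(\xi^j_t/\xi^j_s)^{-\beta}=e^{\gamma W^j_{s,t}+\gamma\lambda(t-s)/2},\qquad V^{l,j}_{s,t}=W^l_{s,t}-\rho W^j_{s,t},\\
H^j_{s,t}=e^{\max\{\gamma W^j_{s,t},\,gW^j_{s,t}\}+\gamma\lambda(t-s)/2},\qquad H^j_s=\sup_{t\in[s,T]}H^j_{s,t}.
\end{gather*}
The processes $V^{l,j}$ are orthogonal to $W^j$. The use of positive correlation lies in the bounds
\begin{equation}\label{eq:key}
M^j_{s,t}\le H^j_{s,t},\qquad M^j_{s,t}\,e^{gV^{l,j}_{s,t}}\le H^l_{s,t}\quad(l\ne j).
\end{equation}
After damping by a factor orthogonal to her own stock, agent $j$'s consumption growth is dominated by a claim that agent $l$ can replicate.

A \emph{layer} for agent $j$ started at $s$ is a process
\[
\one_{\{t\ge s\}}\,x\,M^j_{s,t}/F_t,\qquad F_t=\E[\Psi|\F_t].
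\]
Here $x\ge0$ is $\F_s$-measurable, and $\Psi\ge1$ is integrable and measurable with respect to $\F_s\vee\sigma(V^{l,j}_{s,t}:l\ne j,\,t\ge s)$. By martingale representation, $F-F_s$ is a stochastic integral with respect to $(V^{l,j}_{s,\cdot})_{l\ne j}$. In particular, on $[s,T]$ it is continuous and orthogonal to $W^j$.

\begin{definition}
A \emph{regime} started at $s$, with $\F_s$-measurable capitals $(y^j)$, consists of processes $v^j>0$ on $[s,T]$ and random variables $\Gamma^j$ such that:
\begin{itemize}
\item[\bf(R1)] Each $v^j$ is a sum of layers for agent $j$, started at the points of a finite set $\Sx\subset[s,T)$.
\item[\bf(R2)] For some $\F_s$-measurable $\vartheta<\infty$, we have $v^j_t\le\vartheta\sum_{s'\in\Sx,\,s'\le t}H^l_{s',t}$ for all $j,l,t$.
\item[\bf(R3)] $\Gamma^j$ is $\F_s\vee\sigma(W^j)$-measurable, $\E^j[\Gamma^j|\F_s]=y^j$, and for some $\F_s$-measurable $\varepsilon^j>0$,
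\[
\Gamma^j\ge\int_s^T(v^j_t+k(t)\bar v_t)\,dt+v^j_T+\varepsilon^je^{-W^j_{s,T}}.
\]
\end{itemize}
\end{definition}

Agents with $N^j_s=y^j$ \emph{follow} the regime by taking $q^j=m^{-\beta}v^j$ and the portfolio that replicates $\Gamma^j$. Since $q^j\le v^j$ and $\E^j[e^{-W^j_{t,T}}]\ge1$, they then have
\begin{equation}\label{eq:follow}
N^j_t=\E^j[\Gamma^j|\F_t]-\int_s^t(q^j+k\bar q)\,du\ \ge\ \varepsilon^je^{-W^j_{s,t}}>0,\qquad N^j_T\ge v^j_T .
\end{equation}

We need one explicit family of regimes. Take $\Psi=\max_{l\ne j}\sup_{t\in[s,T]}e^{-gV^{l,j}_{s,t}}$ and define
\[
f(s)=\E[\Psi],\qquad R^j_{s,t}=\frac{f(s)M^j_{s,t}}{\E[\Psi|\F_t]},\qquad h(s)=f(s)\,\E^j[H^j_s].
\]
The process $R^j_{s,\cdot}$ depends only on increments after $s$ and starts at $1$. By \eqref{eq:key}, $R^j_{s,t}\le f(s)H^l_{s,t}$ for all $l$, including $l=j$. As $s\uparrow T$, dominated convergence gives $f(s)\to1$ and $h(s)\to1$. Doob's maximal inequality for $\E[\Psi-1|\F_t]$ then gives
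\begin{equation}\label{eq:Rto1}
\inf_{t\in[s,T]}R^j_{s,t}\to1\quad\text{in probability as }s\uparrow T .
\end{equation}
Suppose that $\F_s$-measurable levels $w^j>0$ satisfy
\begin{equation}\label{eq:feas}
h(s)\big((1+T)w^j+K(s)\bar w\big)<y^j,\qquad j=1,\dots,n .
\end{equation}
Then $v^j=w^jR^j_{s,\cdot}$ and $\Gamma^j=f(s)H^j_s((1+T)w^j+K(s)\bar w)+\varepsilon^je^{-W^j_{s,T}}$ form a regime, where $\varepsilon^j>0$ is chosen to make the price equal to $y^j$. We call it the \emph{basic regime} with levels $(w^j)$.

\begin{lemma}\label{lem:lock}
Consider a regime started at $0$ with all capitals equal to $y$, and let $\eta>0$. There is a Nash equilibrium in which the agents follow this regime on a deterministic initial interval, and on all of $[0,T]$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
We add rare events on which the other agents are rich and raise the habit until it absorbs almost all the net worth of agent $i$. We then show that these events leave her no deviation other than saving, and that saving does not pay.

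\emph{Step 1: The profile.} Let $\tau_0=0$ and choose deterministic dates $\max\Sx<\tau_1<\tau_2<\cdots\uparrow T$. Let $B_r=\{\min_jW^j_{\tau_{r-1},\tau_r}\le-d_r\}$, with $d_r$ so large that $B_r$ has probability at most $\eta2^{-r}$ under $\Px$ and under every $\Q^j$. With $\Theta_r=h(\tau_r)(1+T+K(\tau_r))$, define
\[
a'_r=\frac n{n-1}\cdot\frac{1-2^{-r}}{h(\tau_r)K(\tau_r)},\qquad a_r=\min\Big\{a'_r,\frac{2^{-r-1}}{\Theta_r}\Big\},\qquad L_r=2+\Theta_ra'_r .
\]
The agents start in the given regime, and $v^j$ always refers to the regime in force. At date $\tau_r$, consider the events
\[
G^i_r=B_r\cap\Big\{\max_jv^j_{\tau_r-}\le a_rN^i_{\tau_r}\Big\}\cap\Big\{\min_{j\ne i}N^j_{\tau_r}\ge L_rN^i_{\tau_r}\Big\},\qquad i=1,\dots,n .
\]
They are disjoint, since net worths are positive and $L_r>1$. On $G^i_r$, all agents switch to the basic regime started at $\tau_r$ with capitals $N^j_{\tau_r}$ and levels
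\[
w^i=a_rN^i_{\tau_r},\qquad w^j=a'_rN^i_{\tau_r}\quad(j\ne i).
\]
If none of these events occurs, the current regime continues.

Condition \eqref{eq:feas} holds on $G^i_r$. For agent $i$, its left side is at most $(\Theta_ra_r+1-2^{-r})N^i_{\tau_r}<N^i_{\tau_r}$. For $j\ne i$, it is at most $\Theta_ra'_rN^i_{\tau_r}<N^j_{\tau_r}$. A switch never decreases any $v^j$. By the Borel--Cantelli lemma there are finitely many switches a.s., and there are none with probability at least $1-\eta$. By \eqref{eq:follow}, the profile is admissible and $X^j_T\ge v^j_T$.

For the rest of the proof, fix $i$ and an admissible deviation $(\tilde\theta,\tilde q)$ of agent $i$.

\emph{Step 2: There are constants $\chi_r\to1$ with $\tilde N_{\tau_r}\ge\chi_rN^i_{\tau_r}$ on $G^i_r$.} Let $B^*_r=\bigcap_{r'>r}B_{r'}^c$. On $G^i_r\cap B^*_r$ there is no further switch, so \eqref{eq:ell} gives
\[
\int_{\tau_r}^T\ell^i_t\,dt\ge\frac{1-2^{-r}}{h(\tau_r)m(\tau_r)^\beta}\,N^i_{\tau_r}\,\min_j\inf_{t\ge\tau_r}R^j_{\tau_r,t}.
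\]
Lemma \ref{lem:dev}(i) gives $\tilde N_{\tau_r}\ge\E^i[\int_{\tau_r}^T\ell^i_tdt|\F_{\tau_r}]$. By independence of increments, the claim holds with
\[
\chi_r=\frac{1-2^{-r}}{h(\tau_r)m(\tau_r)^\beta}\,\E^i\Big[\one_{B^*_r}\min_j\inf_{t\ge\tau_r}R^j_{\tau_r,t}\Big],
\]
which tends to $1$ by \eqref{eq:Rto1} and bounded convergence.

\emph{Step 3: $\tilde N\ge N^i$ on $[0,T]$.} We show that for every $\chi\ge0$ and $t\in[\tau_{r-1},\tau_r)$,
\begin{equation}\label{eq:back}
\tilde N_{\tau_r}\ge\chi N^i_{\tau_r}\ \text{ on }G^i_r\quad\Longrightarrow\quad\tilde N_t\ge\chi N^i_t\ \text{ a.s.}
\end{equation}
Step 2 and backward induction over the dates then give $\tilde N_t\ge\chi_rN^i_t$ for all $t<\tau_r$. Letting $r\to\infty$ and using continuity proves the claim.

The covariance matrix of $(W^j)$ is invertible. So for each $b\ge0$, Girsanov's theorem gives a measure $\Q_b\sim\Q^i$, equal to $\Q^i$ on $\F_t$, which adds the drift $-b$ on $[t,\tau_r]$ to every $W^j$ with $j\neq i$ and adds none to $W^i$. Put
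\[
\check W^j_u=W^j_{t,u}+b(u-t)\one_{\{j\ne i\}},\qquad u\in[t,\tau_r].
\]
Under $\Q_b$, the process $\check W$ is independent of $\F_t$ and its law does not depend on $b$. The regime in force on $[t,\tau_r)$ is known at time $t$. We let $b\to\infty$, and all limits below are in $\Q_b$-probability.

Use (R2) with some $l\ne i$. For $u>t\vee s'$, the increment $W^l_{s',u}$ is a fixed function of $(\F_t,\check W)$ minus $b(u-t\vee s')$. Thus, for given $(\F_t,\check W)$, the bound in (R2) decreases to zero for all $u\in(t,\tau_r]\setminus\Sx$. Consequently
\[
\max_j\Big(v^j_{\tau_r-}+\int_t^{\tau_r}v^j_u\,du\Big)\to0 .
\]
By \eqref{eq:follow}, $N^j_{\tau_r}\to\infty$ for $j\ne i$, and $N^i_{\tau_r}-N^\circ\to0$, where
\[
N^\circ=N^i_t+\E^i[\Gamma^i|\F_{\tau_r}]-\E^i[\Gamma^i|\F_t]\ \ge\ N^i_{\tau_r}>0 .
\]
The variable $N^\circ$ is a fixed function of $(\F_t,\check W^i)$, and its conditional mean given $\F_t$ is $N^i_t$. Clearly also $\Q_b(B_r)\to1$. Hence $\Q_b(G^i_r)\to1$.

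Since $\hat W^i$ is a $\Q_b$-Brownian motion, Lemma \ref{lem:dev}(i) and Fatou's lemma give, for every $E\in\F_t$,
\[
\E^i[\one_E\tilde N_t]\ge\chi\liminf_{b\to\infty}\E^{\Q_b}[\one_{E\cap G^i_r}N^i_{\tau_r}]\ge\chi\,\E^i[\one_EN^\circ]=\chi\,\E^i[\one_EN^i_t].
\]
This proves \eqref{eq:back}.

\emph{Step 4: The deviation is not profitable.} On $[0,T)$ we have $D^i=(v^i)^{p-1}/\xi^i$. Between consecutive starting times of layers, (R1) gives
\[
D^i_t=\Big(\sum_s \frac{c_s}{F^{(s)}_t}\Big)^{p-1}.
\]
The sum runs over the active layers, $F^{(s)}$ are their martingales, and the coefficients $c_s\ge0$ are known at the start of the interval. This is a smooth concave function of $(F^{(s)})$, being the power $1-p$ of a multiple of a weighted harmonic mean. When a layer starts, at a switch, and at $T$, the process $D^i$ can only jump down. There are finitely many such times a.s. By It\^o's formula,
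\[
D^i=D^i_0+\mathcal M-\mathcal I ,
\]
where $\mathcal I$ is nondecreasing and $\mathcal M$ is a continuous local martingale orthogonal to $W^i$.

Let $Y=\xi^i(\tilde N-N^i)$, which is nonnegative by Step 3. The process $Y+\int_0^\cdot m\xi^i(\tilde q-q^i)du$ is a stochastic integral with respect to $W^i$. By the product rule,
\[
\mathcal R_t=D^i_tY_t+\int_0^tU'(q^i_u)(\tilde q_u-q^i_u)\,du+\int_{(0,t]}Y\,d\mathcal I
\]
is a local martingale starting at $0$. It is bounded below by $-\int_0^T(q^i_u)^pdu$, which is integrable by Lemma \ref{lem:dev}(ii). Hence $\E[\mathcal R_T]\le0$. By concavity of $U$,
\[
\int_0^T\big(U(\tilde q_t)-U(q^i_t)\big)dt+U(\tilde N_T)-U(X^i_T)\le\mathcal R_T .
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist} for $\rho>0$]
For each $w$ with $0<w<y/(h(0)(1+T+K(0)))$, apply Lemma \ref{lem:lock} to the basic regime started at $0$ with all levels equal to $w$. In the resulting equilibrium $q^j_t\to m(0)^{-\beta}w$ as $t\downarrow0$, so these equilibria are distinct.
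\end{proof}

\section{Mean Field Limits of Nash Equilibria}\label{sec:limit}

We now let the correlation $\rho=\rho_n$ vanish as the population grows:
\begin{itemize}
\item[] $\bm{(A_\rho)}$: $\rho_n\in(0,1)$, $\rho_n\to0$ and $\rho_n^2\log n\to c\in[0,\infty]$ as $n\to\infty$.
\end{itemize}
The formal limit is the mean field game of \cite{BWY24}, whatever the value of $c$.

Let $W$ be a scalar Brownian motion with augmented filtration $(\F^W_t)$, and define $\xi$ and $M$ from $W$ as before. A \emph{plan} is a pair $(q,\zeta)$. The surplus $q\ge0$ is $(\F^W_t)$-progressive with $\E\int_0^Tq_tdt<\infty$, and the terminal wealth $\zeta\in[0,\infty)$ is $\F^W_T$-measurable. The habit $Z^q$ and the cost of the plan are defined by
\[
dZ^q_t=\delta\big(\E[q_t]-(1-\alpha)Z^q_t\big)dt,\quad Z^q_0=z_0,\qquad
\mathcal C(q,\zeta)=\E\Big[\int_0^T(\xi_t+k(t))q_t\,dt+\xi_T\zeta\Big].
\]
By the identity \eqref{eq:kZ} for $Z^q$, the inequality $\mathcal C(q,\zeta)\le y$ says that $x_0$ finances the consumption $q+\alpha Z^q$ and the terminal wealth $\zeta$. The MFE of \citet[Section 3.1]{BWY24} is the plan
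\begin{equation}\label{eq:mfe}
q^*_t=a^*\xi_t^{-\beta},\qquad\zeta^*=a^*\xi_T^{-\beta},\qquad\text{with $a^*>0$ determined by }\mathcal C(q^*,\zeta^*)=y .
\end{equation}
Indeed, the best response to a deterministic habit has marginal utility proportional to $\xi$ and exhausts the budget.

\begin{definition}
A plan $(q,\zeta)$ is \emph{attainable} if there are Nash equilibria $\bm u^n$ of the games with parameters $(n,\rho_n)$ such that
\begin{equation}\label{eq:conv}
\max_{i\le n}\E\Big[1\wedge\Big(\int_0^T|q^i_t-q_t(W^i)|\,dt+|X^i_T-\zeta(W^i)|+\sup_{t\le T}|\bar Z_t-Z^q_t|\Big)\Big]\longrightarrow0 .
\end{equation}
\end{definition}

Our main result describes all attainable plans.

\begin{theorem}\label{thm:main}
Assume $\bm{(A_h)}$ and $\bm{(A_\rho)}$, and let $t_*=\big(T-(6-4\sqrt2)\,c/\gamma^2\big)^+$.
\begin{itemize}
\item[\bf(i)] Along every sequence of Nash equilibria, $\max_{i\le n}\E\int_0^{t_*}(1\wedge q^i_t)\,dt\to0$.
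\item[\bf(ii)] A plan $(q,\zeta)$ is attainable if and only if the following three conditions hold:
\begin{itemize}
\item[(a)] $\mathcal C(q,\zeta)\le y$;
\item[(b)] there is a nondecreasing adapted process $A\ge0$ on $[0,T)$ such that $q_t=A_t\xi_t^{-\beta}$ a.e.\ and $\zeta\ge A_{T-}\xi_T^{-\beta}$ a.s.;
\item[(c)] $q=0$ a.e.\ on $[0,t_*)$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{remark}
The constant can be anticipated by the following heuristic, which the proof does not use. Suppose $W^1$ gains $w$ over a time $\tau$. The surplus of agent $1$ must grow by about $e^{\gamma w}$, at a cost of order $e^{\gamma w}/n$ to each other agent. The unluckiest of the other Brownian motions gains only $w'=\rho w-\sqrt{2\tau\log n}$, and if $w'\ge0$ its owner has wealth at most about $e^{w'^2/(2\tau)}$. Write $\rho w=x\sqrt{2\tau\log n}$ and $\omega=\gamma\sqrt{\tau/(2c)}$. Solvency then requires $2\omega x\le1+(x-1)^2$ for all $x\ge1$. The worst case is $x=\sqrt2$, which gives $\omega\le\sqrt2-1$, or $\tau\le(6-4\sqrt2)c/\gamma^2$.
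\end{remark}

\subsection{Necessary conditions}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
After relabelling, agent $1$ attains the maximum for each $n$. Let $0<s<t_*$. This means $2\gamma\sqrt{(T-s)/c}>4-2\sqrt2$, where the left side is infinite if $c=0$. Choose $s'<s''$ so close to $T$ that, with $\tau=s''-s$,
\begin{equation}\label{eq:gap}
\frac{2\gamma(s'-s)}{\sqrt{\tau c}}>4-2\sqrt2 .
\end{equation}
We apply Lemma \ref{lem:tilt} with $b=2\rho_n^{-1}\sqrt{(\log n)/\tau}$.

Under $\tilde\Px$, the vector $(\tilde W^l_{s,s''})_{l\ge2}$ has the law of $\sqrt\tau(\sqrt{\rho_n}\,\mathsf g_0+\sqrt{1-\rho_n}\,\mathsf g_l)_{l\ge2}$, with independent standard normal variables $\mathsf g_l$. Since $\rho_n\to0$, its minimum is $-(1+o(1))\sqrt{2\tau\log n}$ in probability. A union bound shows that $\max_l|\log\xi^l_s|=o(\log n)$ in probability. Hence
\[
\max_{l\ge2}\mathcal E^l=n^{2\sqrt2-2+o(1)} .
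\]
The ratio in \eqref{eq:tilt} is therefore $n$ to the power
\[
4-2\sqrt2-\frac{2\gamma(s'-s)}{\sqrt{\tau\rho_n^2\log n}}+o(1),
\]
and it tends to zero by \eqref{eq:gap}. Thus $\E[\Sigma^1_{s,L}]\to0$ for all $s<t_*$ and all $L$. In other words, $D^1\to\infty$ in $dt\otimes\Px$-measure on $[0,t_*)$. Since $q^1=(m\xi^1D^1)^{-\beta}$, the claim follows.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}(ii)]
Let \eqref{eq:conv} hold. Condition (c) follows from part (i). By Lemma \ref{lem:dev}(i),
\[
\E\Big[\xi^1_T\Big(X^1_T+\int_0^T(q^1+k\bar q)\,dt\Big)\Big]\le y .
\]
By \eqref{eq:kZ} and \eqref{eq:conv}, $\int_0^Tk\bar q\,dt\to\int_0^Tk(t)\E[q_t]dt$ in probability. Fatou's lemma gives (a).

For (b), put $D_t=U'(q_t)/\xi_t$ for $t<T$ and $D_T=U'(\zeta)/\xi_T$, and define $\Sigma_{s,L}$ from $D$. Since $m\to1$, \eqref{eq:conv} implies that $D^1\wedge L'-D(W^1)\wedge L'\to0$ in $\nu\otimes\Px$-measure for every $L'$. If $L$ is not an atom of the distribution of $D$ under $\nu\otimes\Px$, it also implies $\E|\Sigma^1_{s,L}-\Sigma_{s,L}(W^1)|\to0$. Take $\psi=\one_{\{D(W^1)>L\}}$ in \eqref{eq:euler} and pass to the limit:
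\[
\E\Big[\Sigma_{s,L}\int_{(s,T]}\one_{\{D>L\}}\big((D\wedge2L)-L\big)\,d\nu\Big]\le0 .
\]
So almost surely, for all rational $s$ and all $L$ in a countable dense set, $\Sigma_{s,L}>0$ implies $D\le L$ $\nu$-a.e.\ on $(s,T]$.

Let $\hat D_s$ be the pathwise essential infimum of $D$ on $[0,s]$, with $\hat D_0=\infty$. This process is adapted and nonincreasing, and $L>\hat D_s$ implies $\Sigma_{s,L}>0$. Thus, for all rational $s$, we have $D\le\hat D_s$ $\nu$-a.e.\ after $s$ and $D\ge\hat D_s$ a.e.\ before $s$. Hence $D=\hat D$ a.e.\ and $D_T\le\hat D_{T-}$. Condition (b) holds with $A=\hat D^{-\beta}$.
\end{proof}

\subsection{Sufficient conditions}

By Lemma \ref{lem:lock}, it suffices to approximate a plan by regimes. For this, each agent must be able to superhedge the average surplus at nearly its mean field cost. We will use that, for a square integrable functional $\varphi$ and $l\ne l'$,
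\begin{equation}\label{eq:cov}
0\le\mathrm{Cov}\big(\varphi(W^l),\varphi(W^{l'})\big)\le\rho\,\mathrm{Var}\,\varphi(W).
\end{equation}
Indeed, the covariance equals $\sum_{d\ge1}\rho^d\|\varphi_d\|_2^2$, where $\varphi_d$ is the $d$-th Wiener chaos component of $\varphi$.

\begin{lemma}\label{lem:layer}
Let $s\in(t_*,T)$, and let $x\ge0$ be bounded and $\F^W_s$-measurable with $\E[x]>0$. Put $q^{(s)}_t=\one_{\{t\ge s\}}xM_{s,t}$. For $n\ge3$, there are layers $\Lambda^1,\dots,\Lambda^n$ started at $s$ and constants $a\in(0,1)$, $\epsilon_n$, $\epsilon'_n$ such that, for all $i,j$ and $t\ge s$:
\begin{itemize}
\item[\bf(i)] $\Lambda^j_t\le q^{(s)}_t(W^j)$, and $\E\int_s^T(q^{(s)}_t(W^j)-\Lambda^j_t)\,dt\to0$ uniformly in $j$.
\item[\bf(ii)] $\Lambda^j_t\le\|x\|_\infty n^aH^i_{s,t}$.
\item[\bf(iii)] $\bar\Lambda_t\le(1+\epsilon_n)\E[q^{(s)}_t]+\epsilon'_nH^i_s$ almost surely, where $\epsilon_n\to0$ and $\epsilon'_n\E^i[H^i_s]\to0$.
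\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega\ge0$ be given by
\[
\omega^2=\lim_{n\to\infty}\frac{g^2(T-s)}{2\log n}=\frac{\gamma^2(T-s)}{2c}.
\]
As $s>t_*$, we have $\omega<\sqrt2-1$. So we can choose $a$ with $2\omega<a<1-\omega^2$. The reflection principle gives, for each fixed $r\ge1$,
\[
f(s)\le\big(2n\,e^{r^2g^2(T-s)/2}\big)^{1/r}=n^{1/r+r\omega^2+o(1)},\qquad
\E^i[H^i_s]\le2e^{\gamma\lambda T/2}e^{g^2(T-s)/2}=n^{\omega^2+o(1)}.
\]
For the second bound we used $W^i_{s,t}\le\hat W^i_t-\hat W^i_s$. Since $\inf_{r\ge1}(1/r+r\omega^2)=2\omega$, we obtain
\begin{equation}\label{eq:two}
n^{-a}f(s)\to0,\qquad n^{a-1}(\log n)\,\E^i[H^i_s]\to0 .
\end{equation}

Let $x^j=x(W^j)$, $\gamma'=\gamma/(1-\rho)$ and $\varsigma=\gamma'^2(1-\rho^2)$, so that $\varsigma\to\gamma^2$. On $[s,T]$ define the martingales
\[
\psi^j_t=\frac1{n\E[x]}\sum_{l\ne j}x^l\exp\Big(\gamma'V^{l,j}_{s,t}-\tfrac12\varsigma(t-s)\Big).
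\]
We take $\Lambda^j_t=x^jM^j_{s,t}/F^j_t$, where $F^j_t=\E[\Psi^j|\F_t]$ and
\[
\Psi^j=\max\Big\{1,\ \sup_{t\ge s}\psi^j_t,\ n^{-a}\max_{l\ne j}\sup_{t\ge s}e^{-gV^{l,j}_{s,t}}\Big\}.
\]
Then $F^j_t$ dominates $1$, $\psi^j_t$ and each $n^{-a}e^{-gV^{l,j}_{s,t}}$. Together with \eqref{eq:key}, this gives (ii) and the inequality in (i).

The summands of $\psi^j_T$, divided by $\E[x]$, have mean $1$ and bounded second moments. The product of two distinct ones has mean
\[
\frac{\E[x^lx^{l'}]}{\E[x]^2}\,e^{\gamma'^2(\rho-\rho^2)(T-s)},
\]
which tends to $1$ by \eqref{eq:cov}. Hence $\psi^j_T\to1$ in $L^2$. Doob's inequality and \eqref{eq:two} now give $\E[\Psi^j]\to1$. Since $(1-1/F)^2\le F-1$ for $F\ge1$,
\[
\E\big[q^{(s)}_t(W^j)-\Lambda^j_t\big]\le\|xM_{s,t}\|_2\,\big(\E[\Psi^j]-1\big)^{1/2}.
\]
This proves (i).

For (iii), fix $t$ and put $e_j=x^je^{\gamma'W^j_{s,t}}$ and $e_+=\sum_je_j$. Suppose first that $0<e_j\le e_+/\log n$. Because $\gamma+\gamma'\rho=\gamma'$,
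\[
\frac{\Lambda^j_t}n\le\frac{x^jM^j_{s,t}}{n\psi^j_t}=\E[x]\,e^{(\gamma\lambda+\varsigma)(t-s)/2}\,\frac{e_j}{e_+-e_j}.
\]
The last factors sum to at most $(1-1/\log n)^{-1}$ over such $j$. Also $\E[q^{(s)}_t]=\E[x]e^{(\gamma\lambda+\gamma^2)(t-s)/2}$. So these agents contribute at most $(1+\epsilon_n)\E[q^{(s)}_t]$ to $\bar\Lambda_t$, with
\[
1+\epsilon_n=\frac{e^{(\varsigma-\gamma^2)T/2}}{1-1/\log n}.
\]
Agents with $e_j=0$ contribute nothing. Fewer than $\log n$ agents have $e_j>e_+/\log n$. By (ii), they contribute at most $\epsilon'_nH^i_s$, with $\epsilon'_n=\|x\|_\infty n^{a-1}\log n$. Now \eqref{eq:two} gives (iii).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(ii)]
Call a plan \emph{simple} if $q=\sum_{s\in\Sx'}q^{(s)}$ for a finite, possibly empty, set $\Sx'\subset(t_*,T)$, with each $q^{(s)}$ as in Lemma \ref{lem:layer}, and if $\zeta\ge q_T$ and $\mathcal C(q,\zeta)<y$.

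\emph{Step 1: Simple plans are attainable.} Let $\Lambda^{j,(s)}$ be the layers from Lemma \ref{lem:layer}, and set
\[
v^j_t=\frac{R^j_{0,t}}{n\,h(0)}+\sum_{s\in\Sx'}\Lambda^{j,(s)}_t .
\]
Then $v^j>0$, and (R1) and (R2) hold with $\Sx=\Sx'\cup\{0\}$. For every $i$, the first term is at most $f(0)H^i_0/(nh(0))$, whose $\Q^i$-mean is $1/n$. Together with Lemma \ref{lem:layer}(i) and (iii), this yields
\[
\int_0^T(v^i+k\bar v)\,dt+v^i_T\le\Gamma^i_\circ+\Xi^i,\qquad \Gamma^i_\circ:=\int_0^T\big(q_t(W^i)+k(t)\E[q_t]\big)dt+\zeta(W^i),
\]
where $\Xi^i\ge0$ is a functional of $W^i$ with $\E^i[\Xi^i]\to0$. We have $\E^i[\Gamma^i_\circ]=\mathcal C(q,\zeta)<y$. So for large $n$ there is a constant $\varpi_n\ge0$ such that
\[
\Gamma^i=\Gamma^i_\circ+\Xi^i+\tfrac1ne^{-W^i_T}+\varpi_n\one_{\{W^i_T>n\}}
\]
satisfies $\E^i[\Gamma^i]=y$. Thus (R3) holds, and $\Gamma^i-\Gamma^i_\circ\to0$ in probability.

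Let the agents follow this regime. The first term of $v^j$ is also at most $M^j_{0,t}/n$. With Lemma \ref{lem:layer}(i) and $m\to1$, we get $\E\int_0^T|q^i_t-q_t(W^i)|dt\to0$. By \eqref{eq:cov}, it follows that $\E\int_0^T|\bar q_t-\E[q_t]|dt\to0$. Hence $\bar Z\to Z^q$ uniformly in probability. Since $X^i_T=\Gamma^i-\int_0^T(q^i+k\bar q)dt$, also $X^i_T-\zeta(W^i)\to0$ in probability. By symmetry these limits are uniform in $i$, so \eqref{eq:conv} holds for these profiles.

Lemma \ref{lem:lock} with $\eta=1/n$ gives Nash equilibria that agree with these profiles outside an event of probability at most $1/n$. They satisfy \eqref{eq:conv} as well.

\emph{Step 2: General plans.} Let $(q,\zeta)$ satisfy (a)--(c). If $t_*=T$, it is approximated by the simple plans $(0,(1-\epsilon)\zeta)$. Otherwise take $t_*<s_1<\dots<s_J<T$ and $\epsilon\in(0,1)$. With $A_{s_0}:=0$, put
\[
x_j=(1-\epsilon)\min\big\{(A_{s_j}-A_{s_{j-1}})\xi_{s_j}^{-\beta},\,1/\epsilon\big\},\qquad q'_t=\sum_{j:\,s_j\le t}x_jM_{s_j,t},\qquad\zeta'=(1-\epsilon)\zeta ,
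\]
and discard the terms with $x_j=0$ a.s. By (b), $q'\le(1-\epsilon)q$ a.e.\ and $q'_T\le\zeta'$. By (a), the plan $(q',\zeta')$ is simple. Let $\epsilon\to0$, and then let the mesh of the partition of $[t_*,T]$ tend to zero. By (c) and dominated convergence,
\[
\E\int_0^T|q'_t-q_t|\,dt+\E\big[1\wedge|\zeta'-\zeta|\big]\to0 .
\]
Replacing $(q',\zeta')$ by $(q,\zeta)$ changes the left side of \eqref{eq:conv} by at most a constant times this quantity, uniformly in $n$. Step 1 and a diagonal argument complete the proof.
\end{proof}

\section{Implications for the Mean Field Equilibrium}\label{sec:fin}

The payoff of a plan is $J(q,\zeta)=\E[\int_0^TU(q_t)dt+U(\zeta)]$. Under \eqref{eq:conv}, we have $\max_i|J_i(\bm u^n)-J(q,\zeta)|\to0$, because Lemma \ref{lem:dev}(ii) with $r\in(p,1)$ gives uniform integrability.

\begin{corollary}\label{cor:mfe}
Assume $\bm{(A_h)}$ and $\bm{(A_\rho)}$. The mean field equilibrium \eqref{eq:mfe} is attainable if and only if
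\[
\lim_{n\to\infty}\rho_n^2\log n\ \ge\ \Big(\frac32+\sqrt2\Big)\frac{\mu^2T}{(1-p)^2\sigma^2}.
\]
In that case there is $J^\sharp>J(q^*,\zeta^*)$ such that every number in $[0,J^\sharp]$ is the common limiting payoff of all agents along some sequence of Nash equilibria.
\end{corollary}

\begin{proof}
The plan \eqref{eq:mfe} satisfies (a) and (b). It satisfies (c) exactly when $t_*=0$, and $1/(6-4\sqrt2)=\frac32+\sqrt2$.

Suppose now that $t_*=0$, and set
\[
P_1=\E\int_0^T\xi_t^{1-\beta}dt,\qquad P_2=\E[\xi_T^{1-\beta}],\qquad P_3=\E\int_0^Tk(t)\xi_t^{-\beta}dt .
\]
The plan $(a\xi^{-\beta},a'\xi_T^{-\beta})$ has cost $a(P_1+P_3)+a'P_2$ and payoff $(a^pP_1+a'^pP_2)/p$. It is attainable when $0\le a\le a'$ and its cost is at most $y$. Among plans of this form with cost $y$, the payoff has a unique maximum $J^\sharp$, at $a'/a=(1+P_3/P_1)^\beta>1$. The MFE has $a'=a$, so its payoff is smaller. Multiplying the maximizer by constants in $[0,1]$ gives all payoffs in $[0,J^\sharp]$.
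\end{proof}

The improvement has a simple source. In the MFE each agent ignores the cost $k(t)$ that her surplus imposes on the population, so she consumes too much relative to her terminal wealth. In the equilibria of Lemma \ref{lem:lock}, she must hold reserves against an improbable surge of the habit, and these reserves can offset part of that externality. The same mechanism also supports outcomes with far too little consumption.

The threshold is demanding. For $T=2$, $\mu=0.2$, $\sigma=0.6$ and $p=0.5$, values used in \cite{BWY24}, it is $c\approx2.59$. With $\rho=0.3$, the equation $\rho^2\log n=2.59$ gives $n\approx3\times10^{12}$. This figure only indicates the scale, since Theorem \ref{thm:main} is asymptotic.

\section{Conclusions}\label{sec:con}

Under an addictive external habit and asset specialization, exact open-loop equilibria of identical agents exist precisely when the correlation $\rho\in[0,1)$ is positive. When this correlation vanishes as the population grows, the limit of $\rho_n^2\log n$ determines which mean field plans are limits of equilibria. The mean field equilibrium is among them only from an explicit threshold on.

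We have not treated a fixed positive correlation as $n\to\infty$, heterogeneous agents, or limits that depend on randomness other than the agent's own stock. Our equilibria rely on rare coordinated switches of regime, and we do not know which limits survive if strategies must be Markovian feedback controls. The case $p\le0$, where a vanishing surplus is infinitely costly, also remains open.

\end{document}
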